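# The Price of a Mask: Recovery Thresholds for Dual-Mask Gromov–Wasserstein on Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structurally Robust Gromov–Wasserstein (SRGW) objective of Cheng et al. (2026) uses two masks to filter corrupted edges. We study how much edge noise its global minimizers tolerate on graphs with independent Gaussian weights. The noise entries are independent and centered, have asymptotically equal variances, and satisfy a Lindeberg condition. This includes sparse gross corruption whenever the expected number of corrupted edges per node tends to infinity.

For graphs of equal size, **every fixed nonzero mask budget makes SRGW strictly less tolerant than unmasked GW**. With equal budgets, the second mask raises the tolerable noise variance over partial GW by a factor of at most $27/25$, and this constant is optimal for the noise class.

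For subgraph alignment with standardized noise of bounded fourth moment, equal budgets $\epsilon$, and sampling ratio $\rho$ with $1/\rho$ an integer, we find the sharp threshold in closed form. It equals the threshold of partial GW. For Gaussian noise it reaches the information-theoretic limit exactly when $\epsilon=1-\rho$.

## 1. Introduction

The Gromov–Wasserstein (GW) problem (Mémoli, 2011) aligns two weighted graphs $C,D$ by minimizing $\sum(C_{ij}-D_{kl})^2T_{ik}T_{jl}$ over couplings $T$. Partial GW (PGW; Chapel et al., 2020) leaves some mass unmatched, which protects against outlier nodes.

Cheng et al. (2026) point out that noise also occurs on edges between valid nodes. They subtract a separate mask from each of the two copies of $T$, and they show that the masks cancel any corruption that they can cover within budget (their Proposition C.8 and Corollary C.9). Their experiments match a sampled subgraph to a full graph with randomly perturbed edges.

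Can this guarantee be extended to random edge noise that is too widespread to cover? We show that the conclusion reverses in a Gaussian model. The result concerns global minimizers, so a better solver cannot avoid it.

### Our Contributions

- **A lower bound for all budgets.** For graphs of equal size and any nonzero budgets, there is a range of noise levels at which GW matches almost every node correctly while almost every match retained by SRGW is wrong. We locate the SRGW transition within a window of relative width below 4%. For equal budgets, both ends of the window are attained (Theorem 3.1).
- **The exact effect of the budget in subgraph alignment.** Under the additional assumptions in the abstract, masks do help, but two masks have the same threshold as one (Theorem 3.2).

Two difficulties separate these results from known thresholds for graph matching (Appendix A).

- ***Challenge I: Failure above the information-theoretic limit.*** Recovery is possible in the range of interest. We must therefore exhibit a wrong solution that beats every partly correct one, with the exact constant.
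- ***Challenge II: Adaptive, fractional masks.*** The coupling can be fractional, and the masks depend on the noise and can overlap in any way.

We address both by computing the largest spurious correlation available for each overlap pattern of the masks.

## 2. Our Formulation: Recovery under Random Edge Noise

**Objective.** The source has $n$ nodes and the target has $N=Rn$ nodes, where $R=1/\rho$ is a fixed positive integer. Marginals are uniform. For fixed budgets $\epsilon_1,\epsilon_2\in[0,1)$, SRGW minimizes

$$\mathcal L=\sum_{i,j,k,l}(C_{ij}-D_{kl})^2(T_{ik}-\alpha_{ik})(T_{jl}-\beta_{jl})$$

over couplings $T$ and masks $0\le\alpha,\beta\le T$ with $\|\alpha\|_1\le\epsilon_1$ and $\|\beta\|_1\le\epsilon_2$. Equal budgets with the constraint $\alpha=\beta$ give PGW, and zero budgets give GW. Put $s_j=1-\epsilon_j$ and $L=\log n$.

**Data.** Let $W$ be a symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above it. Let $\pi:[n]\to[N]$ be an independent uniform injection. We observe

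$$C_{ij}=W_{\pi(i)\pi(j)},\qquad D=\theta(W+\sigma\xi),\qquad \sigma^2=\frac{n}{\lambda^2L}.$$

The constant $\lambda>0$ is the signal strength. The deterministic scale $\theta=\theta_n$ may lie anywhere in $[(1+\sigma^2)^{-1/2},1]$.

**Assumption 2.1** (Diffuse noise). The matrix $\xi$ is symmetric, has zero diagonal, and is independent of $(W,\pi)$. Its entries above the diagonal are independent and centered, $\max_{k<l}|\mathbb E\xi_{kl}^2-1|\to0$, and for every $\delta>0$,

$$n^{-2}\sum_{k,l}\mathbb E\big[\xi_{kl}^2\,\mathbf 1\{|\xi_{kl}|>\delta\sqrt n\}\big]\to0 .$$

This is the Lindeberg condition familiar from the semicircle law, and we assume it throughout. The model is *standardized* if, in addition, the noise variances equal $1$, the fourth moments are uniformly bounded, and $\theta=(1+\sigma^2)^{-1/2}$.

**Success and failure.** The objective sees only $T-\alpha$ and $T-\beta$, so we measure accuracy on these. Let

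$$\mathrm{acc}_1=\frac{\sum_i(T-\alpha)_{i\pi(i)}}{\|T-\alpha\|_1},$$

and define $\mathrm{acc}_2$ with $\beta$. Always $\mathrm{acc}_j\le\min\{1,\rho/s_j\}$. A method *succeeds* if both accuracies converge to these maximal values, and *fails* if both converge to $0$. Convergence is in probability, uniformly over all global minimizers. It has *threshold* $\lambda_*$ if it succeeds for $\lambda>\lambda_*$ and fails for $\lambda<\lambda_*$.

## 3. Theoretical Analysis

Section 3.1 summarizes a solution by six numbers. Section 3.2 states the theorems, and Sections 3.3 and 3.4 derive them from three lemmas proved in Appendix B.

### 3.1. Setup: Profiles and Spurious Correlation

**Triples.** Relabel the target so that $\pi(i)=i$. A *triple* consists of $n\times N$ matrices $(U,P,Q)$ with $0\le P,Q\le U$, where $U$ has column sums $1$ and row sums $R$. A feasible point gives the triple $N\cdot(T,T-\alpha,T-\beta)$. Write $|P|$ for the total mass and $\operatorname{tr}P=\sum_{i\le n}P_{ii}$.

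Scaling $P$ or $Q$ down preserves accuracy and does not raise the cost. We may therefore assume that minimizers have $|P|=s_1N$ and $|Q|=s_2N$.

**Profiles.** Split the retained mass into three *classes*: the entrywise minimum $P_0=P\wedge Q$, and $P_1=P-P_0$, $P_2=Q-P_0$. The *profile* $(p,u)$ records the correct and wrong mass in each class:

$$p_c=\operatorname{tr}P_c/n,\qquad y_c=|P_c|/n,\qquad u=y-p .$$

Profiles lie in the compact set $\{p,u\ge0,\ \sum_cy_c\le R\}$. For any $y\in\mathbb R_+^3$, put

$$a(y)=y_0+y_1,\qquad b(y)=y_0+y_2,\qquad\Phi(y)=a(y)b(y),\qquad V(y)=\Phi(y)+y_0^2 .$$

Then $V(y)=\sum_{c,c'}v_{cc'}y_cy_{c'}$, where $v_{00}=2$, $v_{11}=v_{22}=0$, and $v_{cc'}=1/2$ for $c\ne c'$.

**Spurious correlation.** Define

$$Z(P,Q)=\frac1{n^{3/2}\sqrt L}\sum_{i,j,k,l}P_{ik}Q_{jl}C_{ij}\xi_{kl}.$$

A map $f:[N]\to[n]$ and sets $A,B\subseteq[N]$ define $P_{ik}=\mathbf 1\{f(k)=i,\,k\in A\}$ and $Q_{ik}=\mathbf 1\{f(k)=i,\,k\in B\}$. We then write $Z(f,A,B)$. The three classes are $A\cap B$, $A\setminus B$ and $B\setminus A$. The map is *balanced* if each fiber has size $R$.

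Each class has a correct and a wrong *type*. The six types $\tau$ have masses $m_\tau$ given by $(p,u)$, and $v_{\tau\tau'}$ is inherited from their classes. For $h\in(0,\infty)^3$, let $h_\tau=0$ on correct types and $h_\tau=h_c$ on the wrong type of class $c$. Set

$$\Gamma(h;p,u)=\sum_c\frac{u_c}{h_c}+\frac12\sum_{\tau,\tau'}v_{\tau\tau'}m_\tau m_{\tau'}\max\{h_\tau,h_{\tau'}\},\qquad G(p,u)=\inf_h\Gamma(h;p,u).$$

### 3.2. Main Theorems

Let $\omega=\frac12(1/s_1+1/s_2)\ge1$, and define

$$\psi(z)=z^{3/2}+(1-z)\sqrt{1+z},\qquad\Lambda(\omega)=2\sqrt\omega\;\psi\big(\max\{\tfrac13,\,2-\omega\}\big).$$

**Theorem 3.1** (Masks lower the tolerance to edge noise). *Let $\rho=1$ and let Assumption 2.1 hold.*

1. *SRGW succeeds if $\lambda>2\sqrt\omega$ and fails if $\lambda<\Lambda(\omega)$.*
2. *The function $\Lambda$ is strictly increasing, $\Lambda(1)=2$, and $\Lambda(\omega)^2\ge\frac{25}{27}\cdot4\omega$, with equality for $\omega\ge5/3$. Hence, if $(\epsilon_1,\epsilon_2)\ne(0,0)$, GW succeeds and SRGW fails on the nonempty interval $2<\lambda<\Lambda(\omega)$.*
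3. *PGW with budget $\epsilon$ has threshold $2/\sqrt{1-\epsilon}$.*
4. *For each pair of equal budgets, there is an admissible noise law and scale for which SRGW has threshold $2\sqrt\omega$, and another for which it has threshold $\Lambda(\omega)$.*

**Theorem 3.2** (Sharp threshold for subgraph alignment). *In the standardized model, let $\epsilon_1=\epsilon_2=\epsilon$ and $x=(1-\epsilon)/\rho$. Then SRGW and PGW both have threshold*

$$\lambda_c(x)=\begin{cases}2/\sqrt x,&x\le1,\\[2pt] 2\big(x^{3/2}-(x-1)\sqrt{x+1}\big),&x\ge1.\end{cases}$$

*Remark 3.3* (Information-theoretic limit). We have $\lambda_c(1)=2$ and $\lambda_c(x)>2$ otherwise. For $x>1$, squaring reduces this to $x^2+x>2x^{3/2}$.

Wu, Xu and Yu (2022, Theorem 1) prove that no estimator matches a positive fraction of two correlated Gaussian graphs on $n$ nodes when the squared correlation is at most $(4-\gamma)L/n$, for fixed $\gamma>0$. With standard Gaussian noise, our squared correlation is $(\lambda^2+o(1))L/n$. Revealing the image of $\pi$ reduces our model to theirs. So $\lambda=2$ is optimal among all methods, and the only common budget that attains it is $\epsilon=1-\rho$.

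### 3.3. Proof of Theorem 3.1

Error terms below hold in probability, uniformly over all triples, maps and sets involved. Let $q=P^\top\mathbf 1$, $r=Q^\top\mathbf 1$ and $H(q,r)=\sum_{k,l}D_{kl}^2q_kr_l$.

**Lemma 3.4** (Cost expansion). *For every triple,*

$$N^2\mathcal L=|P||Q|+H(q,r)-\frac{2\theta n^2}{\lambda}\big(\lambda\Phi(p)+Z(P,Q)+o(1)\big).$$

*In the standardized model, $H(q,r)=|P||Q|+o(\theta n^2)$.*

**Lemma 3.5** (Largest spurious correlation).

*(a) Every triple satisfies $|Z(P,Q)|\le G(p,u)+o(1)$.*

*(b) Let $A,B\subseteq[N]$ and $J\subseteq(A\cup B)\cap[n]$. Let $np_c$ and $nu_c$ count the nodes of class $c$ inside and outside $J$. Some balanced $f$ fixing $J$ pointwise satisfies $Z(f,A,B)\ge G(p,u)-o(1)$.*

**Lemma 3.6** (Properties of $G$). *The function $G$ is continuous. With $y=p+u$:*

*(a) $G(p,u)^2\le2\big(\Phi(y)-\Phi(p)\big)\big(a(u)+b(u)\big)$, with equality if $y_1=y_2=0$.*

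*(b) $G(0,y)\ge G(p,u)+G(0,p)$. If $\Phi(y)>0$ and $p\ne0$, then $G(0,y)>G(p,u)$.*

*(c) If $a=a(p)$ and $b=b(p)$ are positive, then $G(0,p)\ge\psi\big(p_0/\sqrt{ab}\big)\sqrt{2ab(a+b)}$.*

We call $\lambda\Phi(p)+Z(P,Q)$ the *score* of a triple. Fix a minimizer with profile $(p,u)$. Since $R=1$, we have $a(y)=s_1$ and $b(y)=s_2$, and the accuracies are $a(p)/s_1$ and $b(p)/s_2$.

**(1). The function $\Lambda$.** On $[0,1]$,

$$\psi'(z)=\frac{3z-1}{2\sqrt{1+z}\,\big(3\sqrt{z(1+z)}+1+3z\big)}\le\frac14 .$$

Thus $\psi$ decreases to $\psi(1/3)=\sqrt{25/27}$ and then increases to $\psi(1)=1$. On $[1,5/3]$ we get $(\log\Lambda)'\ge\frac3{10}-\frac14\sqrt{27/25}>0$. Beyond $5/3$, $\Lambda$ is proportional to $\sqrt\omega$. This proves the stated properties of $\Lambda$.

Suppose $a=a(p)$ and $b=b(p)$ are positive, and put $\omega'=\frac12(1/a+1/b)\ge\omega$. Since $p_0\ge a+b-1$,

$$p_0/\sqrt{ab}\ \ge\ 2-1/\sqrt{ab}\ \ge\ 2-\omega' .$$

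Also $\sqrt{2ab(a+b)}=2\sqrt{\omega'}\,ab$. Lemma 3.6(c) gives $G(0,p)\ge\Lambda(\omega')\Phi(p)$, and therefore

$$G(0,p)\ge\Lambda(\omega)\,\Phi(p).\tag{1}$$

This is trivially true when $\Phi(p)=0$.

**(2). Success.** Compare the minimizer with $(I,\operatorname{diag}q,\operatorname{diag}r)$. This triple has the same masses and the same $H$. Its score is $\lambda s_1s_2+o(1)$ by Lemma 3.5(a), because $G$ vanishes when $u=0$. With $\Delta=s_1s_2-\Phi(p)$, optimality gives

$$\lambda\Delta\le G(p,u)+o(1).\tag{2}$$

Now $\Delta\ge s_2a(u)$ and $\Delta\ge s_1b(u)$, so $a(u)+b(u)\le2\omega\Delta$. By Lemma 3.6(a), $G(p,u)\le2\sqrt\omega\,\Delta$. If $\lambda>2\sqrt\omega$, then $\Delta=o(1)$ and both accuracies tend to $1$.

**(3). A wrong competitor.** The term $H$ can be much larger than the score term, so we must round the masks while almost preserving $H$.

Let $\zeta_k\in\mathbb R^3$ list the $k$-th column sums of $P_0,P_1,P_2$. It lies in the simplex $\Sigma=\{\zeta\ge0:\sum_c\zeta_c\le1\}$. Fix in advance a partition of $[n]$ into blocks of size $\Theta(\sqrt L)$.

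For each block, consider the polytope of families $(\hat\zeta_k)$ in $\Sigma$ that have the same sum as $(\zeta_k)$ over the block. It is cut out of a product of simplices by three equations. At any of its vertices, all but at most three of the $\hat\zeta_k$ are therefore vertices of $\Sigma$.

Choose a random vertex with mean $(\zeta_k)$, independently for each block. Put $\hat q_k=\hat\zeta_{k0}+\hat\zeta_{k1}$ and $\hat r_k=\hat\zeta_{k0}+\hat\zeta_{k2}$. For $k,l$ in different blocks, $\mathbb E\hat q_k\hat r_l=q_kr_l$. Hence some outcome satisfies

$$H(\hat q,\hat r)\le H(q,r)+\sum_{k,l\text{ in the same block}}D_{kl}^2=H(q,r)+o(\theta n^2).$$

The last step holds because the sum has expectation $O(\theta^2\sigma^2n\sqrt L)=O(\theta^2n^2/\sqrt L)$ and $\theta\le1$.

All but $o(n)$ nodes now have integral $\hat\zeta_k$. These nodes define sets $A,B$ with class sizes $ny+o(n)$. Lemma 3.5(b) with $J=\emptyset$ gives a permutation $f$, with matrix $\hat U$, such that $Z(f,A,B)\ge G(0,y)-o(1)$.

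Take $\hat P=\hat U\operatorname{diag}\hat q$ and $\hat Q=\hat U\operatorname{diag}\hat r$. These have exactly the masses of $P$ and $Q$. By bilinearity, $Z(\hat P,\hat Q)-Z(f,A,B)$ is a sum of two values of $Z$, each with one argument of mass $o(n)$. Both are $o(1)$ by Lemmas 3.5(a) and 3.6(a). The competitor thus has score at least $G(0,y)-o(1)$, and optimality gives

$$\lambda\Phi(p)+G(p,u)\ge G(0,y)-o(1).\tag{3}$$

**(4). Failure.** Let $\lambda<\Lambda(\omega)$. Consider the continuous function

$$G(0,y)-G(p,u)-\lambda\Phi(p)$$

on the compact set of profiles with $a(y)=s_1$ and $b(y)=s_2$. It is positive whenever $p\ne0$. If $\Phi(p)>0$, this follows from Lemma 3.6(b) and (1). If $\Phi(p)=0$, it follows from the strict inequality in Lemma 3.6(b). Thus (3) forces $p=o(1)$, which completes parts 1 and 2.

For PGW, classes 1 and 2 are empty, and both competitors above use a single mask. Lemma 3.6(c) then involves $\psi(1)=1$, so (1) holds with $2\sqrt\omega$ in place of $\Lambda(\omega)$. This proves part 3.

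**(5). Both ends are attained.** Let $s_1=s_2=s$. We may assume $s<1$, since otherwise the two ends coincide. Theorem 3.2 with $\rho=1$ gives the upper end.

For the lower end, put $t=s\max\{1/3,\,2-1/s\}<s$. Fix sets $A,B\subseteq[n]$ of size $\lceil sn\rceil$ with $|A\cap B|=tn+O(1)$. Take $\theta=1$ and Gaussian noise with variance $1-1/L$ on $\Omega=(A\times B)\cup(B\times A)$ and variance $1$ elsewhere. By estimate (4) in Appendix B, applied to the centered entries of $(D_{kl}^2/\sigma^2)$,

$$H(q,r)=(1+\sigma^2)|P||Q|-\frac{\sigma^2}L\sum_{(k,l)\in\Omega}q_kr_l+O(\sigma^2n^{3/2}).$$

The other terms in Lemma 3.4 are $O(n^2)$. Comparison with $q=\mathbf 1_A$, $r=\mathbf 1_B$ shows that every minimizer has $\sum_{(k,l)\notin\Omega}q_kr_l=o(n^2)$.

Consequently $q$ and $r$ put mass $o(n)$ outside $A\cup B$. On each of $A\setminus B$ and $B\setminus A$, one of them has mass $o(n)$. Since $t<s$, each of $q,r$ must put mass of order $n$ on one of these two sets. Hence $(q,r)$ is within $o(n)$ of $(\mathbf 1_A,\mathbf 1_B)$ or $(\mathbf 1_B,\mathbf 1_A)$ in $\ell_1$.

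The $k$-th column sum of $P_0$ lies between $q_k+r_k-1$ and $\min\{q_k,r_k\}$. So $y\to y^*=(t,s-t,s-t)$.

Take $h_0=1/\sqrt t$ and $h_1=h_2=2/\sqrt{s+t}$. Then $h_0\le h_1$, because $t\ge s/3$, and

$$G(0,y^*)\le\Gamma(h;0,y^*)=2t^{3/2}+2(s-t)\sqrt{s+t}=\Lambda(\omega)s^2 .$$

Lemma 3.6(b) and (1) now give $G(p,u)\le\Lambda(\omega)\Delta+o(1)$. By (2), SRGW succeeds for $\lambda>\Lambda(\omega)$. ∎

### 3.4. Proof of Theorem 3.2

By Lemma 3.4, the score of a minimizer is at least that of any feasible triple with masses $xn+O(1)$, up to $o(1)$. Put $g=\sqrt{\Phi(p)}$ and $g_*=\min\{1,x\}$. Then $a(p),b(p)\le g_*$. By Lemmas 3.5(a) and 3.6(a), the score is at most $o(1)$ plus

$$\lambda g^2+\sqrt{2(x^2-g^2)\big(2x-a(p)-b(p)\big)}\ \le\ F(g):=\lambda g^2+2(x-g)\sqrt{x+g}.$$

Apply Lemma 3.5(b) to $A=B=[\lceil xn\rceil]$, once with $J=\emptyset$ and once with $J=A\cap[n]$. By the equality case of Lemma 3.6(a), the resulting triples have scores at least $F(0)-o(1)$ and $F(g_*)-o(1)$. Both are feasible for PGW as well as SRGW.

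It remains to maximize $F$ on $[0,g_*]$. Let $\varphi(z)=1-(1-z)\sqrt{1+z}$. Then

$$F(g)-F(0)=g^2\Big(\lambda-\frac2{\sqrt x}\,\frac{\varphi(z)}{z^2}\Big),\qquad z=g/x .$$

The function $\varphi'(z)/z=(3+1/z)/(2\sqrt{1+z})$ is strictly decreasing. Hence so is

$$\frac{\varphi(z)}{z^2}=\int_0^1t\,\frac{\varphi'(tz)}{tz}\,dt .$$

The factor multiplying $g^2$ is therefore strictly increasing in $g$, and at $g_*$ it equals $\lambda-\lambda_c(x)$.

If $\lambda>\lambda_c(x)$, the unique maximizer is $g_*$. Then $g\to g_*$, so $a(p),b(p)\to g_*$ and the method succeeds.

If $\lambda<\lambda_c(x)$, the unique maximizer is $0$, so $g\to0$. The first bound on the score must still reach $F(0)-o(1)=2x^{3/2}-o(1)$. This forces $a(p)+b(p)\to0$, and the method fails. ∎

## 4. Examples and Discussion

### 4.1. Sparse Gross Corruption

Let $\rho=\theta=1$ and $\epsilon_1=\epsilon_2=\epsilon>0$. Corrupt each edge independently with probability $d/n\le1/2$, by adding $\pm M$ with a random sign.

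**Small constant degree.** If $d<2\epsilon$ is fixed, SRGW succeeds for every $M$. With high probability fewer than $\epsilon n$ edges are corrupted, and masking one endpoint of each gives cost zero. Almost surely, $C_{ij}=D_{kl}$ only when $\{i,j\}=\{k,l\}$ or when $i=j$ and $k=l$. In a solution of cost zero, an entry $P_{ik}>0$ with $i\ne k$ would thus confine $Q$ to two entries, which is impossible for large $n$. The same argument applies to $Q$.

**Unbounded degree.** If $d\to\infty$, however slowly, Assumption 2.1 holds with $\sigma^2=M^2d/n$. For

$$M=\frac{n}{\lambda\sqrt{d\log n}},\qquad 2<\lambda<\Lambda\Big(\frac1{1-\epsilon}\Big),$$

GW succeeds and SRGW fails. Yet this instance is easy at the level of edges. With high probability every node has two uncorrupted edges, and locating their weights in $D$ identifies its image. Any improved covering guarantee for this model is therefore limited to a bounded expected number of corrupted edges per node.

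### 4.2. Budget Selection

Table 1 evaluates Theorem 3.2.

*Table 1.* Tolerable noise variance as a fraction of the Gaussian information-theoretic limit, $4/\lambda_c^2$.

| | $\epsilon=0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| $\rho=1$ | **1** | 0.75 | 0.50 | 0.25 | 0.10 |
| $\rho=1/2$ | 0.83 | 0.91 | **1** | 0.50 | 0.20 |
| $\rho=1/10$ | 0.32 | 0.40 | 0.52 | 0.76 | **1** |

Cheng et al. run their main experiments at $\rho=1/2$ and report a peak near $\epsilon=0.55$. This is close to our optimum, although their data are not Gaussian. Their appendix sets $\epsilon$ equal to the sampling ratio. In our model, that rule is optimal only at $\rho=1/2$.

Negative weights are inessential here. With standardized Gaussian noise, adding a large multiple of $\sqrt L$ to all off-diagonal entries makes $C$ and $D$ metrics with high probability. Only terms with $i=j$ or $k=l$ change, so $N^2\mathcal L$ changes by $O(nL)=o(\theta n^2)$. Theorem 3.2 still holds.

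## 5. Conclusion

On Gaussian graphs of equal size with diffuse edge noise, masks lower the noise tolerance of GW. In standardized subgraph alignment with equal budgets they can raise it, but only as far as partial GW does.

Our results concern global minimizers and independent Gaussian weights. They do not cover local solvers or low-dimensional point clouds. For identically distributed noise outside the standardized model, we do not determine where the transition lies within the window of Theorem 3.1.

## References

- Chapel, L., Alaya, M. Z., and Gasso, G. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*, 2020.
- Cheng, K., Huang, J., Song, J., Zhang, W., Han, B., and Ding, H. Achieving structurally robust Gromov-Wasserstein distance via adaptive dual-mask. *ICML*, 2026.
- Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Physique Lettres*, 1985.
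- Du, H., Gong, S., and Huang, R. The algorithmic phase transition of random graph alignment problem. arXiv preprint, 2023.
- Ganassali, L. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295, 2020.
- Gong, X., Nietert, S., and Goldfeld, Z. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.
- Hajek, B. Performance of global load balancing by local adjustment. *IEEE Trans. Inf. Theory*, 1990.
- Huang, D., Song, X., and Yang, P. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428, 2024.
- Lyzinski, V., Fishkind, D., Fiori, M., Vogelstein, J., Priebe, C., and Sapiro, G. Graph matching: relax at your own risk. *IEEE TPAMI*, 2016.
- Massoulié, L., Varma, S. M., Vassaux, L., and Waldspurger, I. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.
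- Mémoli, F. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- Shiu, C. H. M., Cheng, H. V., and Wang, L. Information-theoretic limits on exact subgraph alignment problem. arXiv:2601.05173, 2026.
- Vassaux, L. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.
- Wu, Y., Xu, J., and Yu, S. H. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*, 2022.

## A. Related Work

**Robust GW.** Cheng et al. (2026) analyze convergence and perturbation of the SRGW objective, but not recovery. Gong et al. (2025) show that PGW is minimax optimal, in the population setting, for estimating the GW value under node contamination. We study the matching itself under edge noise.

**Thresholds for alignment.** Ganassali (2020) and Wu et al. (2022) found the sharp Gaussian threshold, which optimization over permutations attains. Huang et al. (2024) treat partially correlated graphs up to constants, with the correlated size known. Shiu et al. (2026) study exact subgraph alignment in Erdős–Rényi graphs. Theorem 3.2 gives the exact price of matching too much or too little mass.

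**Relaxations.** Lyzinski et al. (2016) prove exactness of the unmasked indefinite relaxation for sufficiently correlated Bernoulli graphs. We borrow their combination of Birkhoff decomposition and bilinearity, with an additional grouping step that preserves the overlap of the masks. Massoulié et al. (2026) locate a transition for convex relaxations.

**Techniques.** The level-by-level union bound below comes from the generalized random energy model (Derrida, 1985). Its dual is a load balancing problem in the sense of Hajek (1990), a notion already used in graph alignment (see Vassaux, 2026). Du et al. (2023) study the maximal overlap of independent Erdős–Rényi graphs, which is analogous to Lemma 3.5 with no masks and no correct matches.

## B. Missing Proofs

We use one standard estimate. If a symmetric matrix $Y$ has independent centered entries of bounded variance, then in probability

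$$\max_{q,r\in[0,1]^N}|q^\top Yr|=O(N^{3/2}).\tag{4}$$

Indeed, symmetrization and the sub-Gaussian maximal inequality over the $4^N$ vertices bound the expectation by $O(\sqrt N\,\mathbb E\|Y\|_F)$.

### B.1. Decorrelation and the Cost Expansion

**Lemma B.1.** *Fix $K$. Uniformly over nonnegative $N\times N$ matrices $M,M'$ with row and column sums at most $K$,*

$$\sum_{k,k',l,l'}M_{kk'}M'_{ll'}\,\xi_{kl}\xi_{k'l'}=\operatorname{tr}M\operatorname{tr}M'+o(n^2).$$

*Proof.* By scaling and bilinearity, it suffices to treat partial permutation matrices. There are $e^{O(nL)}$ pairs of these.

Choose $\delta=\delta_n\to0$, with $\delta\ge1/L$, so slowly that the Lindeberg sum still vanishes. Let $\xi'$ be $\xi$ truncated at $\delta\sqrt n$ and recentered. Then $\mathbb E\|\xi-\xi'\|_F^2=o(n^2)$ and $\mathbb E\|\xi\|_F^2=O(n^2)$. By Cauchy–Schwarz we may replace $\xi$ by $\xi'$. For large $n$, its entries are bounded by $2\delta\sqrt n$, have variance at most $2$, and satisfy $\sum_{k,l}|\mathbb E\xi_{kl}'^2-1|=o(n^2)$.

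Fix $\gamma>0$ and split the nonzero terms into three kinds.

*Terms with $(k',l')=(k,l)$.* These sum $\xi_{kl}'^2$ over a rectangle, with mean $\operatorname{tr}M\operatorname{tr}M'+o(n^2)$. The summands are $O(\delta^2n)$ and the variance is $O(\delta^2n^3)$. By Bernstein's inequality, a deviation of $\gamma n^2$ has probability $e^{-\Omega(n/\delta^2)}$. There are only $4^N$ rectangles.

*Terms with $(k',l')=(l,k)$.* There are at most $N$ of these, each at most $4\delta^2n$.

*Remaining terms.* Each is a product of two independent entries and shares an entry with at most six other terms. They split into seven families of independent centered variables. In each family the summands are bounded by $b=4\delta^2n$, and the total variance is at most $v=4N^2$. Bennett's inequality bounds the probability of a deviation $t=\gamma n^2$ by

$$2\exp\Big(-\frac tb\log\frac{tb}{ev}\Big)=e^{-\Omega(nL/\delta^2)} .$$

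A union bound finishes the proof. ∎

*Proof of Lemma 3.4.* Expand the square. By (4), the $C^2$ term equals $|P||Q|+O(n^{3/2})$, and $n^{3/2}=o(\theta n^2)$. In the standardized model the same argument applies to $H$.

The cross term is $-2\theta\sum P_{ik}Q_{jl}W_{ij}(W_{kl}+\sigma\xi_{kl})$. Apply Lemma B.1 to $W$, padding $P$ and $Q$ with zero rows. The first part of the sum is then $n^2\Phi(p)+o(n^2)$. The second part is $n^2Z(P,Q)/\lambda$. ∎

### B.2. Proof of Lemma 3.6

An *allocation* is a family $\kappa_{\tau\tau'}\ge0$ with $\kappa_{\tau\tau'}+\kappa_{\tau'\tau}=1$. Its *loads* are

$$w_\tau=2\sum_{\tau'}v_{\tau\tau'}m_{\tau'}\kappa_{\tau\tau'} .$$

Write $w_c$ for the load of the wrong type of class $c$. A maximum of two numbers is their largest convex combination, so

$$\Gamma(h;p,u)=\max_\kappa\sum_cu_c\big(1/h_c+h_cw_c/2\big).$$

The sum is convex in $h$ and affine in $\kappa$, and allocations form a compact convex set. Sion's minimax theorem gives

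$$G(p,u)=\max_\kappa\sum_cu_c\sqrt{2w_c}.\tag{5}$$

In particular, $G$ is continuous.

(a) For $h=(t/2,t,t)$ we have

$$\Gamma\le\frac{a(u)+b(u)}t+\frac t2\big(\Phi(y)-\Phi(p)\big).$$

Optimize over $t$. If $y_1=y_2=0$, this is an identity and only $h_0$ matters.

(b) Comparing terms gives $\Gamma(h;0,y)\ge\Gamma(h;p,u)+\Gamma(h;0,p)$, which proves the first claim.

If $\Phi(y)>0$, then $\sum_{c'}v_{cc'}y_{c'}>0$ for every $c$. Along a minimizing sequence for $G(0,y)$, each $h_c$ with $y_c>0$ therefore stays bounded. When $p\ne0$, it follows that $\Gamma(h;0,p)\ge\sum_cp_c/h_c$ stays bounded away from zero.

(c) Put $t=p_0$. If $p_1+p_2=0$, use (a). Otherwise choose $\kappa_{10}=\kappa_{20}=1$ and $\kappa_{12}=p_1/(p_1+p_2)$ in (5) for the profile $(0,p)$. Then $w_0=2t$ and $w_1=w_2=t+p_1p_2/(p_1+p_2)$, so

$$G(0,p)\ge2t^{3/2}+\sqrt{2(a+b-2t)(ab-t^2)} .$$

Put $z=t/\sqrt{ab}$ and $\bar z=\sqrt{2t/(a+b)}$. Dividing the right side by $\sqrt{2ab(a+b)}$ gives

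$$z\bar z+\sqrt{(1-z^2)(1-\bar z^2)}=\cos(\arcsin\bar z-\arcsin z).$$

Since $t\le\min\{a,b\}$, we have $z\le\bar z\le\sqrt z$. The cosine is smallest at $\bar z=\sqrt z$, where it equals $\psi(z)$. ∎

### B.3. Proof of Lemma 3.5

**Covariance.** Consider nonnegative matrices with column sums at most $1$ and row sums at most a constant $K$. Give $C$ an independent $\mathcal N(0,2)$ diagonal. This changes $n^{3/2}\sqrt L\,Z$ by at most $O(\sqrt L)\sum_{k,l}|\xi_{kl}|(P^\top Q)_{kl}$.

The matrix $P^\top Q$ has entries at most $1$ and mass at most $KN$. With $\delta$ and $\xi'$ as in Lemma B.1, the last sum is at most

$$2\delta\sqrt n\,KN+\|\xi-\xi'\|_F\sqrt{KN}=o(n^{3/2}).$$

So $Z$ changes by $o(1)$, and we work with the modified $C$.

Condition on a matrix $\xi$ for which the conclusion of Lemma B.1 holds. Then $Z$ is a centered Gaussian process. Since $\operatorname{Cov}(\langle C,M\rangle,\langle C,M'\rangle)=\langle M,M'+M'^\top\rangle$, that lemma yields

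$$nL\operatorname{Cov}\big(Z(P,Q),Z(P',Q')\big)=\frac{\langle P,P'\rangle\langle Q,Q'\rangle+\langle P,Q'\rangle\langle Q,P'\rangle}{n^2}+o(1).\tag{6}$$

**Upper bound for maps.** We first prove (a) for all $(f,A,B)$ whose fibers have size at most a fixed constant.

Fix $h$ and $\gamma>0$, and list the classes as $c_1,c_2,c_3$ in increasing order of $h$. Let $S_j$ consist of the correctly matched nodes of $A\cup B$ and the wrong nodes in classes $c_1,\dots,c_j$. For $0\le j\le3$, put $Z_j=Z(f,A\cap S_j,B\cap S_j)$, and let $V_j$ be $V$ evaluated at the class sizes of $S_j$ divided by $n$.

By (6), $nL\operatorname{Cov}(Z_i,Z_j)=V_{\min\{i,j\}}+o(1)$. Hence

$$Y_j=\sum_{i=1}^jh_{c_i}(Z_i-Z_{i-1})$$

has variance $(\nu_j+o(1))/(nL)$, where $\nu_j=\sum_{i\le j}h_{c_i}^2(V_i-V_{i-1})$.

There are at most $7^N$ ways to assign types to nodes, counting nodes outside $A\cup B$ as a seventh type. Given the types, $Z_0$ is a single variable, and there are at most $\exp(nL\sum_{i\le j}u_{c_i})$ variables $Y_j$. A centered Gaussian of variance $\nu/(nL)$ exceeds $\nu/2+t$ with probability at most $e^{-nLt}$. So with high probability, simultaneously for all choices,

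$$|Z_0|\le\gamma,\qquad Y_j\le\nu_j/2+\sum_{i\le j}u_{c_i}+\gamma .$$

Multiply the $j$-th inequality by $1/h_{c_j}-1/h_{c_{j+1}}\ge0$, with $1/h_{c_4}=0$, and sum. This gives

$$Z(f,A,B)\le\sum_j\Big(\frac{u_{c_j}}{h_{c_j}}+\frac{h_{c_j}}2(V_j-V_{j-1})\Big)+O_h(\gamma)=\Gamma(h;p,u)+O_h(\gamma).$$

By continuity and compactness, finitely many $h$ approximate $G$ uniformly to any given accuracy. The same argument applies to $-Z$.

**Upper bound for triples.** Fix $K\ge2$. By integrality of the transportation polytope, $U$ is the mean of the matrix of a random balanced map. Round the triple as follows.

1. Draw $K$ independent copies $f_1,\dots,f_K$ of this map.
2. Put each target independently in a uniformly random one of the groups $I_1,\dots,I_K$, and set $f=f_j$ on $I_j$.
3. Given $f(k)=i$, put $k$ in class $c$ with probability $(P_c)_{ik}/U_{ik}$, and in no class with the remaining probability. Do this independently for each $k$.

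This defines $(f,A,B)$ with fibers of size at most $KR$. Given the groups, each node has the required marginal law, and nodes in different groups are independent. The random profile therefore has mean $(p,u)$ and variance $O(1/K+1/n)$. Since $\xi_{kk}=0$, averaging over the rounding also gives

$$(1-1/K)\,Z(P,Q)=\mathbb E\big[Z(f,A,B)-Z_{\rm in}\big],\qquad Z_{\rm in}=\sum_jZ(f,A\cap I_j,B\cap I_j).$$

There are at most $(4Kn)^N$ possible variables $Z_{\rm in}$. By (6), $nL\operatorname{Var}Z_{\rm in}\le2\sum_j|I_j|^2/n^2+o(1)$. A union bound gives, for all of them at once,

$$|Z_{\rm in}|\le\frac3n\Big(R\sum_j|I_j|^2\Big)^{1/2}+o(1).$$

The right side has mean $O(K^{-1/2})+o(1)$. Apply the bound for maps to $Z(f,A,B)$ and use the uniform continuity of $G$. Letting $n\to\infty$ and then $K\to\infty$ proves (a).

**Lower bound.** Fix $A,B,J$ and an optimal allocation in (5). Give each node $k\notin J$ of class $c$ the load $w_k=w_c$, and give all other nodes load $0$.

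Let $f,f'$ be balanced maps fixing $J$, and let $nd_c$ count the nodes of class $c$ on which they differ. Set $d_\tau=d_c$ on wrong types and $d_\tau=0$ on correct types. For $0\le d\le m$ and $0\le d'\le m'$,

$$mm'-(m-d)(m'-d')\ge\max\{dm',\,d'm\}.$$

Bound each maximum below by the convex combination given by $\kappa$, and sum with weights $v_{\tau\tau'}$. This gives $V(y)-V(y-d)\ge\sum_cd_cw_c$. By (6),

$$\mathbb E\big(Z(f,A,B)-Z(f',A,B)\big)^2\ge\frac2{n^2L}\sum_{k:\,f(k)\ne f'(k)}w_k-o\Big(\frac1{nL}\Big).$$

The main term is the squared increment of the process

$$X_f=\frac1{n\sqrt L}\sum_k\sqrt{w_k}\,\gamma_{k,f(k)},$$

where the $\gamma_{ki}$ are independent standard Gaussians. To absorb the error, add to each $Z(f,A,B)$ an independent Gaussian of variance $o(1/(nL))$. There are at most $n^N$ maps, so the expected maximum changes by $o(1)$. The Sudakov–Fernique inequality now gives

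$$\mathbb E\max_fZ(f,A,B)\ge\mathbb E\max_fX_f-o(1).$$

Assign the targets outside $J$ in a fixed order. Each takes the source with the largest $\gamma_{ki}$ among those with spare capacity. All but the last $n/L$ targets have at least $n/(RL)$ choices, so their chosen Gaussian has mean $(1-o(1))\sqrt{2L}$. For the others the mean is nonnegative. The loads are bounded, so

$$\mathbb E\max_fX_f\ge\sum_cu_c\sqrt{2w_c}-o(1)=G(p,u)-o(1).$$

Finally, each $Z(f,A,B)$ has variance $O(1/(nL))$. By Gaussian concentration, the maximum falls more than $\gamma$ below its mean with probability $e^{-\Omega(\gamma^2nL)}$. A union bound over the at most $8^N$ choices of $(A,B,J)$ proves (b). ∎
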